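# Bagging recovers exact Bayesian prediction and epistemic uncertainty from approximate posteriors

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational inference (VI) is often reported to underestimate epistemic uncertainty (EU). Existing excess risk analysis bounds the reported EU from above, but does not compare it with the EU of exact Bayesian inference. We make this comparison for arbitrary priors, assuming of the algorithm only that its output is within $K$ nats of the posterior. The gap $K$ may diverge, provided that it is small relative to the sample size $N$.

First, we prove a conservation law for well-specified Bayesian regression. At most sample sizes, the reported variance and the true excess risk sum to twice the minimum excess risk, up to $O(\sqrt{(K/N)\ln(N/K)})$. Next, we show that the resulting overconfidence can be removed by deleting a random fraction $\delta$ of the data, rerunning the algorithm, and averaging. For bounded log loss and **every** data distribution, the average predicts as well as exact Bayes trained on slightly fewer observations, up to $O(K/(\delta N))$ and an exponentially small term. This rate is optimal up to a logarithm. In Gaussian regression, the same procedure recovers the exact posterior variance and mutual information at a random test input.

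## 1 Introduction

A prediction can be uncertain because labels are noisy or because training data are scarce. The second kind of uncertainty, EU, guides decisions about which data to collect and which predictions to trust. Bayesian methods measure it by the spread of the posterior. In large models the posterior must be approximated, so the measured EU also reflects the inference algorithm.

Xu and Raginsky [2] identified the EU of exact inference with the minimum excess risk (MER). Futami et al. [1] extended this viewpoint to approximate inference, where one quantity splits into two. The Bayesian excess risk (BER) is the EU that the learner reports, and the prediction excess risk (PER) is the error that it incurs. They bounded the sum of the two by PAC-Bayesian theory. They also proposed a reweighted objective against the underestimation of EU seen in experiments. An upper bound on the sum, however, does not show that BER is smaller than PER, or that any correction restores the exact Bayesian answer.

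We address both points through the quantity that VI minimizes, the Kullback–Leibler (KL) gap $K$ to the posterior. Pinsker's inequality is useless once $K\ge2$, whereas an evidence lower bound that is tight per observation gives only $K=o(N)$. This condition is weak. It allows a point mass with $K=O(\ln N)$ that reports no EU and has nearly twice the optimal excess risk. We show that it nevertheless determines the direction of the error and suffices to remove it.

Our contributions are as follows.

- We prove $\mathrm{PER}+\mathrm{BER}\approx2\,\mathrm{MER}$ for every prior (Theorem 1). We also prove overconfidence for general losses (Theorem 2).
- Our main result is an oracle inequality with leading constant one between any bagged approximate posterior and exact Bayes (Theorem 3). It requires no correct model, prior mass condition, or regularity in the parameter. Its dependence on $K/(\delta N)$ is nearly optimal (Proposition 1).
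- We deduce that bagging recovers the EU measurements of the exact posterior (Corollary 2).

## 2 Background of the variational gap and epistemic uncertainty

### 2.1 Approximate posteriors

All spaces are standard Borel. The training data $Z^N=(Z_1,\dots,Z_N)$ and a test point $Z=(X,Y)$ are i.i.d. from $\nu$. A model $p(y|x,\theta)$ and a prior $\pi$ define the exact posterior $p(\theta|Z^n)$. An inference algorithm returns a distribution $q(\theta|Z^n)$ for each sample size $n$. Its **variational gap** is
$$K_n:=\mathbb E\,\mathrm{KL}\big(q(\theta|Z^n)\,\|\,p(\theta|Z^n)\big),$$
the expected difference between the log evidence and its variational lower bound. We do not require $q$ to solve an optimization problem. Randomized algorithms are covered, since averaging over their randomness cannot increase $K_n$.

The predictive distribution is $p^q(y|x,Z^N):=\mathbb E_{q}\,p(y|x,\theta)$. For any learned conditional density $\hat p$, the prediction risk is $\mathrm{PR}^{\log}(\hat p):=-\mathbb E\ln\hat p(Y|X)$. We write $R_n$ for the prediction risk of the exact predictive distribution $p(y|x,Z^n)$.

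### 2.2 Epistemic uncertainty measurements

Let $f_\theta(x)$ be the mean of $p(y|x,\theta)$. In the terminology of [1], the two standard measurements are
$$\mathrm{BER}^{(2)}(x,Z^N):=\mathrm{Var}_{q}f_\theta(x),\qquad \mathrm{BER}^{\log}(x,Z^N):=H[p^q(\cdot|x,Z^N)]-\mathbb E_qH[p(\cdot|x,\theta)],$$
where $H$ is entropy. We omit the arguments after averaging over $(X,Z^N)$. For a general loss $l(y,a)$, the risk that the learner expects to incur is
$$\mathrm{BPR}^l:=\mathbb E\inf_{a}\int l(y,a)\,p^q(y|X,Z^N)\,dy .$$

### 2.3 Excess risks in Bayesian learning

In the **Bayesian setting** of [2], $\theta^*\sim\pi$ and the data follow $\nu_{\theta^*}$, where $\nu_\theta(x,y):=\nu(x)p(y|x,\theta)$. All expectations, including those in $K_n$ and $R_n$, then also average over $\theta^*$.

Let $R^l_n$ be the smallest risk attainable from $n$ observations, so that $R_n^{\log}=R_n$. Subtracting the smallest risk attainable with $\theta^*$ known gives $\mathrm{MER}^l_n$. Both quantities are nonincreasing in $n$.

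For the squared loss we drop the superscript. Let $\|\cdot\|$ be the $L^2$ norm under the input distribution. Let $m_n$ and $m^q$ be the means of $f_\theta$ under $p(\theta|Z^n)$ and $q(\theta|Z^N)$. Then
$$\mathrm{MER}_n=\mathbb E\|m_n-f_{\theta^*}\|^2,\qquad \mathrm{PER}=\mathbb E\|m^q-f_{\theta^*}\|^2 .$$
The bias–variance identity of [1, Theorem 2] reads
$$\mathrm{PER}+\mathrm{BER}=\mathbb E\|f_\theta-f_{\theta^*}\|^2,\qquad\theta\sim q(\theta|Z^N).\tag{1}$$
For the exact posterior, $\mathrm{PER}=\mathrm{BER}=\mathrm{MER}_N$.

## 3 Analysis of epistemic uncertainty based on the variational gap

We study two questions. **(Q1)** How does a gap $K\ll N$ distort EU? **(Q2)** Can the distortion be undone using only the approximate algorithm? Complete proofs are in Appendix A.

### 3.1 Relation between reported and true excess risk

**Assumption 1.** For all $(x,\theta)$, $\mathrm{Var}(Y|x,\theta)=v^2$ and $\mathbb E[Y^4|x,\theta]\le\sigma^4$.

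This covers bounded regression functions with Gaussian noise, as well as classification with a fixed label-flip probability. Define
$$\omega_N(K):=\sum_{i=1}^N\frac{K}{K+N-i}\,(\mathrm{MER}_{i-1}-\mathrm{MER}_i).$$
For $K\ll N$, this is small unless the learning curve drops abruptly just before $N$.

**Theorem 1.** *In the Bayesian setting, suppose that Assumption 1 holds, and let $\xi_N:=\mathrm{PER}+\mathrm{BER}-2\,\mathrm{MER}_N$. If $K>0$ and $K_N\le K$, then*
$$|\xi_N|\le8\sigma^2\sqrt{K/N}+6\sigma\sqrt{\omega_N(K)}.\tag{2}$$
*If $K_N\le\gamma N_0$ for all $N\le N_0$, where $\gamma\ge1/N_0$, then for every prior*
$$\frac1{N_0}\sum_{N=1}^{N_0}|\xi_N|\le22\sigma^2\sqrt{\gamma\,(1+\ln(1+1/\gamma))}.\tag{3}$$

The proof shows that the error $m^q-m_N$ nearly averages to zero when the last $k\gg K$ observations are resampled. The exact mean $m_N$ hardly depends on those observations, so the two are almost orthogonal.

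To interpret the theorem, let $\Delta:=\mathbb E\|m^q-m_N\|^2$. Since $m_N$ is a conditional expectation,
$$\mathrm{PER}=\mathrm{MER}_N+\Delta,\qquad\mathrm{BER}=\mathrm{MER}_N-\Delta+\xi_N .$$
Thus, up to $\xi_N$, **the amount that approximation adds to the true error is subtracted from the reported uncertainty.** In particular, PER is at most twice the optimum, and BER agrees with PER exactly when the predictive mean is Bayes optimal.

**Remark 1.** Up to $\xi_N/2$, the test error $v^2+\mathrm{MER}_N$ of exact Bayes is the midpoint of the test error $v^2+\mathrm{PER}$ of $m^q$ and the predictive variance $v^2+\mathrm{BER}$. Both can be estimated without computing the exact posterior. The exponent $1/2$ of $\gamma$ in Eq. (3) is optimal (Appendix A.2).

The direction of the error is the same for other losses.

**Theorem 2.** *In the Bayesian setting, suppose that $\mathbb E[l(Y,a)^2|x,\theta]\le L^2$ for all $x,\theta$ and all actions $a$. Then, for $1\le k\le N$,*
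$$\mathrm{BPR}^l\le R^l_{N-k}+2L\sqrt{K_N/k}.$$

Every decision rule has true risk at least $R_N^l$. Taking $K_N\ll k\ll N$ shows that the learner cannot be appreciably pessimistic, except just after a drop in the learning curve.

For Gaussian noise and bounded $f_\theta$, we can take the actions to be Gaussian location mixtures with bounded means. Subtracting the noise entropy then gives the corresponding statement for mutual information:
$$\mathrm{BER}^{\log}\le\mathrm{MER}^{\log}_{N-k}+O\big(\sqrt{K_N/k}\big).$$

### 3.2 Oracle inequality for bagged approximate posteriors

We now allow $\nu$ to be arbitrary. Fix $\delta\in(0,1)$. Form $S\subset\{1,\dots,N\}$ by deleting each index independently with probability $\delta$, and let $Z_S$ be the remaining data. The **bagged posterior** is
$$q_\delta(\theta|Z^N):=\mathbb E_S\,q(\theta|Z_S).$$

**Assumption 2.** There are $c\in[0,1]$ and a measurable envelope $\bar p$ such that, for all $x,y,\theta$,
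$$c\,\bar p(y|x)\le p(y|x,\theta)\le\bar p(y|x),\qquad\Lambda(x):=\int\bar p(y|x)\,dy\le\Lambda<\infty.$$
Moreover, $\mathbb E|\ln\bar p(Y|X)|<\infty$, and $R_n$ and $K_n$ are finite for $n\le N$.

Bounded log loss corresponds to $c>0$. With $c=0$, an envelope exists for every model with finitely many labels. It also exists for Gaussian regression with $|f_\theta|\le b$, where $\Lambda=1+2b/\sqrt{2\pi v^2}$.

To include these cases, choose $\eta\ge0$ with $c+\eta>0$, and define
$$\tilde p(y|x):=\frac{p^{q_\delta}(y|x,Z^N)+\eta\,\bar p(y|x)}{1+\eta\Lambda(x)},\qquad B:=\frac{1+\eta}{c+\eta}.$$
If $c>0$ we may take $\eta=0$, in which case $\tilde p$ is the bagged predictive distribution itself.

**Theorem 3.** *Under Assumption 2, for any data distribution, prior and inference algorithm,*
$$\mathrm{PR}^{\log}(\tilde p)\le\mathbb E R_J+\frac{B\,\mathbb EK_{|S|}}{\delta(1-\delta)N}+\eta\Lambda+e^{-\delta N/B}\ln B.\tag{4}$$
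*Here $J\sim\mathrm{Bin}\big(N-1,(1-\delta)(1-U)\big)$, with $U$ uniform on $[0,\delta/B]$. Replacing $q_\delta$ by the empirical distribution of $M$ independent draws from it adds at most $(B-1)/M$.*

The benchmark $\mathbb ER_J$ is the actual risk of exact Bayes on roughly $(1-\delta)^2N$ to $(1-\delta)N$ observations. Under misspecification, it can be smaller than the risk of every single parameter.

The proof has two steps. A chain rule first bounds the risk of an ideal ensemble, which replaces a few observations by fresh draws from the unknown $\nu$. We then show that bagging is at least as good as this ideal ensemble.

**Remark 2.** Partition the parameter space into at most $e^K$ cells, such as modes or architectures. Let $q$ be the posterior restricted to its most probable cell, so that $K_n\le K$. Then Eq. (4) shows that bagged selection among $e^{o(N)}$ models competes with full Bayesian averaging. It also gives a reduction: a sampler with sublinear gap yields nearly Bayesian prediction after a number of calls that depends only on $B$ and the target accuracy.

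**Remark 3.** The direction of the KL divergence matters. For any fixed $q_0$, the mixture $q=e^{-K}p(\theta|Z^n)+(1-e^{-K})q_0$ satisfies $\mathrm{KL}(p\|q)\le K$, yet bagging leaves $q_0$ untouched.

### 3.3 Recovery of exact epistemic uncertainty

In the Bayesian setting, we apply Theorem 3 given $\theta^*$, average over $\theta^*$, and subtract $R_N$. This gives
$$\mathbb E\,\mathrm{KL}\big(p(\cdot|X,Z^N)\,\|\,\tilde p(\cdot|X)\big)\le\varepsilon_N,\tag{5}$$
where
$$\varepsilon_N:=\mathbb E\,\mathrm{MER}^{\log}_J-\mathrm{MER}^{\log}_N+\frac{B\,\mathbb EK_{|S|}}{\delta(1-\delta)N}+\eta\Lambda+e^{-\delta N/B}\ln B.$$
Because the bound is linear in the gap, it remains informative as EU tends to zero.

**Corollary 1.** *In the Bayesian setting, let Assumption 2 hold for every $N$ with a fixed $c>0$. Suppose that $\mathrm{MER}^{\log}_n\sim An^{-a}$ with $A>0$ and $0<a\le1$, and that $K_n=o(n^{1-a})$. For fixed $\delta$, the excess log loss of $p^{q_\delta}$ over the true model is at most*
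$$\big((1-\delta)^{-2a}+o(1)\big)\,\mathrm{MER}^{\log}_N.$$

Letting $\delta\to0$ slowly, bagging attains the Bayes-optimal leading constant. The next result concerns the reported EU, and allows the model and prior to depend on $N_0$.

**Corollary 2.** *In the Bayesian setting, let $p(y|x,\theta)=\mathcal N(y|f_\theta(x),v^2)$ with $|f_\theta|\le b$. For both the variance and the mutual information,*
$$\mathbb E\big|\mathrm{BER}^l_{q_\delta}(X,Z^N)-\mathrm{BER}^l_{\mathrm{exact}}(X,Z^N)\big|\le C\sqrt{\varepsilon_N}\tag{6}$$
*for every $\eta>0$. Suppose further that $K_n\le\gamma N_0$ for all $n\le N_0$, where $1/N_0\le\gamma\le1/8$, and take $\delta=\gamma^{1/3}$. Then the left side of Eq. (6), averaged over $N_0/2<N\le N_0$, is at most $C\gamma^{1/6}$. The constant $C$ depends only on $b$ and $v$.*

The absolute value is inside the expectation. Bagging therefore recovers EU at individual test inputs, for most inputs and datasets, uniformly over priors and dimensions.

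## 4 Relation to existing work

Convergence rates for VI [3, 4] bound its error in terms of prior mass and approximation error, with multiplicative constants. They do not compare it with the actual risk of exact Bayes. More recent work studies consistency under a bounded gap [5] and online regret with approximate posteriors [6]. Leading-order accuracy of the evidence lower bound, which is our hypothesis, has been established in particular high-dimensional regression models [7].

A KL bound alone need not control the moments of a fixed posterior [8]. Our results avoid this obstruction by using the randomness of the sample. Odgers et al. [9] showed that mean-field VI can overestimate predictive variance in linear regression. Under Assumption 1, Eq. (3) shows that overestimation by a constant over a constant fraction of sample sizes requires a gap of order $N$.

Bagging [10] has been related to Bayesian prediction through parametric expansions [11] and applied to exact posteriors [12]. The closest work is that of Fan et al. [13], who proposed bootstrap averaging of variational posteriors. They proved a Bernstein–von Mises theorem for regular models, and contraction rates under prior mass and entropy conditions. Bagging also has distribution-free stability [14] and PAC [15] guarantees. To our knowledge, Theorem 3 is the first nonasymptotic comparison of a bagged approximation with exact Bayes for arbitrary priors and data distributions.

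Several of our tools have precedents. The chain rule argument descends from the cumulative risk analysis of Bayes mixtures [16] and is related to data-dependent PAC-Bayesian priors [17]. Lemma 3 follows the idea of comparing a channel with an erasure channel [18, 19]. The example below adapts the heavy-tailed prior over independent classifiers of Grünwald and Langford [20].

## 5 An explicit example

We give a feature selection problem that reaches the extreme case of Theorem 1 and nearly matches Theorem 3.

An input is $x=(s,u)$, where $u=(u_1,u_2,\dots)$ consists of independent fair signs. The block label $s$ is independent of $u$. It equals $0$ with probability $1-t$ and is otherwise uniform on $\{1,\dots,m\}$.

The parameter is $\theta=(k_1,\dots,k_m)$. Its coordinates are independent under the prior, with weights $w_k=k^{-1-a}/\zeta(1+a)$ for $k\ge1$. For $\epsilon\in(0,1)$, we set $\bar n=tN/m$ and $a=\epsilon/(\bar n+1)$.

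The label $Y\in\{\pm1\}$ has mean $u_{k_s}/2$ if $s\ge1$, and mean $1/2$ if $s=0$. Assumptions 1 and 2 hold with $v^2=3/4$ and $c=1/3$. Let $q$ be the point mass at the posterior mode, with ties broken toward smaller indices.

**Proposition 1.** *The following statements hold in the Bayesian setting.*

*(a) For $m=t=1$, we have $K_N\le1+\ln(8(N+1)^2/\epsilon)$, while*
$$\mathrm{BER}=0,\qquad\frac{1-\epsilon}4\le\mathrm{MER}_N\le\frac14,\qquad\frac{1-\epsilon}2\le\mathrm{PER}\le\frac12.$$

*(b) Let $t\in(0,1]$, $\delta tN\ge1$, $m=\lceil100\,\delta tN\rceil$ and $\epsilon=1/100$. For a universal constant $C$,*
$$\max_{n\le N}K_n\le C\,\delta tN\ln(e/\delta),\qquad\mathrm{PR}^{\log}(p^{q_\delta})\ge\sup_nR_n+\frac t{10}.$$

By (a), even a logarithmic gap does not make an unbagged approximation accurate. By (b), for fixed $B$ and $\delta\le1/2$, the gap term in Eq. (4) is optimal up to a factor of order $\ln(e/\delta)$. The proof is in Appendix B.

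## 6 Conclusion

In Bayesian regression, a sublinear variational gap lowers the reported uncertainty by the same amount as it raises the true error. Deleting many more than $K$ observations at random and averaging removes both effects, and the prediction guarantee holds without a correct model.

Our bounds are in expectation and concern test inputs from the training distribution. They do not guarantee recovery when the gap is of order $N$. High-probability bounds, covariate shift, and the optimal exponent in Corollary 2 remain open.

## Appendix A: Proofs of the results in Section 3

### A.1 Two preliminary lemmas

Let $d_H(P,P')^2:=\int(\sqrt{dP}-\sqrt{dP'})^2$. Recall that $d_H^2\le\mathrm{KL}(P\|P')$ and $d_H^2\le\int|dP-dP'|$.

**Lemma 1.** *For square-integrable $\varphi$,*
$$|\mathbb E_P\varphi-\mathbb E_{P'}\varphi|\le d_H(P,P')\Big(\sqrt{\mathbb E_P\varphi^2}+\sqrt{\mathbb E_{P'}\varphi^2}\Big).$$

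*Proof.* Factor $dP-dP'$ as a difference of squares. Then apply the Cauchy–Schwarz and triangle inequalities. ∎

In the Bayesian setting, draw $\theta\sim q(\theta|Z^N)$, independently of $\theta^*$ given $Z^N$. Then draw a synthetic observation $Z'=(X',Y')\sim\nu_\theta$, independently of everything else given $\theta$. Let $\kappa_j$ be the KL divergence of the law of $(\theta,Z^j,Z_{j+1})$ with respect to the law of $(\theta,Z^j,Z')$.

**Lemma 2.** $\sum_{j=0}^{N-1}\kappa_j\le K_N$.

*Proof.* The law of $(\theta,Z^N)$ and the measure $\pi(d\theta)\nu_\theta^{\otimes N}$ have the same data marginal, so their KL divergence is $K_N$. Apply the chain rule in the order $\theta,Z_1,\dots,Z_N$. This gives $K_N=\mathrm{KL}(\mathrm{law}(\theta)\|\pi)+\sum_j\kappa_j$. ∎

### A.2 Proof of Theorem 1

We have $\mathrm{MER}_N=\mathbb E\|f_{\theta^*}\|^2-\mathbb E\|m_N\|^2$. Conditional independence gives $\mathbb E\langle f_\theta,f_{\theta^*}\rangle=\mathbb E\langle m^q,m_N\rangle$. By Eq. (1),
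$$\xi_N=\big(\mathbb E\|f_\theta\|^2-\mathbb E\|f_{\theta^*}\|^2\big)-2\,\mathbb E\langle m^q-m_N,m_N\rangle.\tag{7}$$

**First term.** Since the noise variance is constant, this term equals $\mathbb EY'^2-\mathbb EY_{j+1}^2$ for every $j<N$. Choose $j$ with $\kappa_j\le K/N$. Lemma 1 bounds its absolute value by $2\sigma^2\sqrt{K/N}$.

**Second term.** Define the $L^2$-valued martingale $e_j:=\mathbb E[f_\theta|Z^j]-m_j$. It ends at $e_N=m^q-m_N$.

The pairs $(Z^j,X_{j+1})$ and $(Z^j,X')$ have the same law. Given such a pair with input $x$, the labels $Y_{j+1}$ and $Y'$ have means $m_j(x)$ and $m_j(x)+e_j(x)$. Both conditional laws are mixtures of model distributions, so their second moments are at most $\sigma^2$. By data processing, their expected KL divergence is at most $\kappa_j$. Applying Lemma 1 conditionally gives
$$\mathbb E\|e_j\|^2\le4\sigma^2\kappa_j\qquad(j<N).$$
Also, $\mathbb E\|e_N\|^2\le4\sigma^2$, because $|f_\theta|\le\sigma$.

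Write $\nabla e_i=e_i-e_{i-1}$ with $\nabla e_0=e_0$, and define $\nabla m_i$ in the same way. Orthogonality of martingale increments and Lemma 2 give
$$\sum_{i=0}^N(K+N-i)\,\mathbb E\|\nabla e_i\|^2=K\,\mathbb E\|e_N\|^2+\sum_{j=0}^{N-1}\mathbb E\|e_j\|^2\le8\sigma^2K.$$
Moreover, $\|m_0\|\le\sigma$, and $\mathbb E\|\nabla m_i\|^2=\mathrm{MER}_{i-1}-\mathrm{MER}_i$ for $i\ge1$. By Cauchy–Schwarz,
$$|\mathbb E\langle e_N,m_N\rangle|^2=\Big|\sum_{i=0}^N\mathbb E\langle\nabla e_i,\nabla m_i\rangle\Big|^2\le8\sigma^2K\sum_{i=0}^N\frac{\mathbb E\|\nabla m_i\|^2}{K+N-i}\le8\sigma^2\Big(\frac{\sigma^2K}N+\omega_N(K)\Big).$$
Substituting into Eq. (7) and using $2\sqrt8<6$ proves Eq. (2).

**Averaging.** Take $K=\gamma N_0\ge1$. Exchanging the order of summation gives
$$\frac1{N_0}\sum_{N\le N_0}\omega_N(K)\le\frac{\mathrm{MER}_0}{N_0}\sum_{r=0}^{N_0-1}\frac K{K+r}\le\sigma^2\gamma\,(1+\ln(1+1/\gamma)).$$
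The average of $\sqrt{K/N}$ is at most $2\sqrt\gamma$. Jensen's inequality now gives Eq. (3). ∎

**Optimality of the exponent.** Let $X$ be uniform on $N_0$ cells. Each cell has an independent fair sign, and $Y\in\{\pm1\}$ has mean equal to half that sign. In a cell with $n$ observations, the posterior mean $\mu$ of the sign satisfies $\mu^2/(1-\mu^2)\le3^n$.

Let $q$ be the product distribution that replaces each $\mu$ by $(1-\tau)\mu$, where $0<\tau\le1$. Bounding KL by $\chi^2$ gives $K_N\le N_0\tau^2\,\mathbb E3^n\le e^2\tau^2N_0$ for $N\le N_0$. By Eq. (7), $\xi_N=2\tau\,\mathbb E\|m_N\|^2$. The cells with exactly one observation contribute at least $\tau N/(8eN_0)$. The average of $\xi_N$ is therefore at least a constant multiple of $\sqrt\gamma$, with $\gamma=e^2\tau^2$.

### A.3 Proof of Theorem 2

By Lemma 2, some $j\in\{N-k,\dots,N-1\}$ has $\kappa_j\le K_N/k$. Given $(X',Z^N)$, the label $Y'$ follows $p^q(\cdot|X',Z^N)$. For any decision rule $\psi$ that uses $j$ observations, the definition of BPR and Lemma 1 give
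$$\mathrm{BPR}^l\le\mathbb E\,l(Y',\psi(X',Z^j))\le\mathbb E\,l(Y_{j+1},\psi(X_{j+1},Z^j))+2L\sqrt{\kappa_j}.$$
Take the infimum over $\psi$ and use $R_j^l\le R_{N-k}^l$. ∎

### A.4 Proof of Theorem 3

Put $\rho=1-\delta$, $\alpha=\delta/B$ and $[N]=\{1,\dots,N\}$. Let $W_i=Z_i$ if $i\in S$, and $W_i=\varnothing$ otherwise. The $W_i$ are i.i.d., and $W=(W_1,\dots,W_N)$ determines $Z_S$.

Bagging is conditional expectation given $Z^N$. The ideal ensemble is conditional expectation given $W_T=(W_i)_{i\in T}$ for a subset $T$. The following lemma compares them.

**Lemma 3.** *Let $g=g(W)$ take values in $[g_0,Bg_0]$, where $g_0>0$. Let $T$ contain each index independently with probability $1-\alpha$, independently of $(Z^N,S)$. Then*
$$\mathbb E\ln\mathbb E[g|Z^N]\ge\mathbb E\ln\mathbb E[g|T,W_T].$$

*Proof.* Let $V_i=W_i$ if $i\in T$, and let $V_i$ be a new symbol $*$ otherwise. The triples $(Z_i,W_i,V_i)$ are independent across $i$. Define
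$$g^{(i)}:=\mathbb E[g\,|\,Z_1,\dots,Z_i,V_{i+1},\dots,V_N].$$
It suffices to show that $\mathbb E\ln g^{(i)}\ge\mathbb E\ln g^{(i-1)}$ for each $i$.

Condition on $Z_{<i}$ and $V_{>i}$, and let $\phi(w)$ be the conditional mean of $g$ when $W_i=w$. Rescale so that $\phi(\varnothing)=1$. Then $x:=\phi(Z_i)$ lies in $(0,B]$, and $g^{(i)}=\rho x+\delta$.

On the other hand, $g^{(i-1)}$ equals $\phi(W_i)$ if $i\in T$, and equals $\rho\,\mathbb Ex+\delta$ otherwise. Using $\ln y\le y-1$,
$$\mathbb E\ln g^{(i-1)}\le(1-\alpha)\rho\,\mathbb E\ln x+\alpha\rho\,\mathbb E(x-1).$$
It remains to show that
$$\chi(x):=\ln(\rho x+\delta)-(1-\alpha)\rho\ln x-\alpha\rho(x-1)\ge0\quad\text{on }(0,B].$$
We have $\chi(1)=0$ and
$$\chi'(x)=\rho\,\frac{x-1}x\Big(\frac\delta{\rho x+\delta}-\alpha\Big).$$
The last factor is nonnegative because $\rho x+\delta\le B$. Hence $\chi$ is minimized at $1$. ∎

**Step 1: Reduction to the ideal ensemble.** Define $g_\theta(z):=p(y|x,\theta)/\bar p(y|x)\in[c,1]$, $g_\theta(\varnothing):=1$ and $h:=-\mathbb E\ln\bar p(Y|X)$.

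Draw $\theta\sim q(\theta|Z_S)$. For fixed $T\subset[N]$, let $q_T$ be the conditional law of $\theta$ given $W_T$. Let $[N]=T_0\supset T_1\supset\dots\supset T_N$ be obtained by removing indices in an independent, uniformly random order. With $Z$ the test point, put
$$r_d:=-\mathbb E\ln\Big(\eta+\int g_\theta(Z)\,q_{T_d}(d\theta)\Big).$$
By Jensen's inequality, $r_d$ is nonincreasing in $d$. All $r_d$ lie in an interval of length $\ln B$.

Let $D\sim\mathrm{Bin}(N,\alpha)$ be independent, so that $T_D$ has the law of $T$ in Lemma 3. For each fixed $z$, apply that lemma to $\eta+\int g_\theta(z)\,q(d\theta|Z_S)\in[c+\eta,1+\eta]$, and integrate over $z\sim\nu$. Since $\ln(1+\eta\Lambda(x))\le\eta\Lambda$ and $\Pr(D=0)\le e^{-\alpha N}$, we obtain
$$\mathrm{PR}^{\log}(\tilde p)-h-\eta\Lambda\le\mathbb Er_D\le\mathbb E[r_D|D\ge1]+e^{-\alpha N}\ln B.\tag{8}$$

**Step 2: Comparison of free energies.** Define
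$$G(T):=\mathbb E\,\mathrm{KL}(q_T\|\pi)-\sum_{i\in T}\mathbb E\ln g_\theta(W_i),\qquad F(T):=-\mathbb E\ln\int\prod_{i\in T}g_\theta(W_i)\,\pi(d\theta).$$
Bayes' formula gives $G(T)-F(T)=\mathbb E\,\mathrm{KL}(q_T\|p(\theta|Z_{S\cap T}))$. Hence
$$G(T)\ge F(T),\qquad G([N])=F([N])+\mathbb EK_{|S|}.\tag{9}$$

For $i\notin T$, the variable $W_i$ is independent of $W_T$. It is a draw from $\nu$ with probability $\rho$, and is $\varnothing$ otherwise. Therefore
$$F(T\cup\{i\})-F(T)=\rho\,(\mathbb ER_{|S\cap T|}-h).\tag{10}$$
In particular, $F$ and $G([N])$ are finite.

Since $q_T=\mathbb E[q_{T\cup\{i\}}|W_T]$, the chain rule gives
$$\mathbb E\,\mathrm{KL}(q_{T\cup\{i\}}\|\pi)=\mathbb E\,\mathrm{KL}(q_T\|\pi)+\mathbb E\,\mathrm{KL}(q_{T\cup\{i\}}\|q_T).$$
Thus $G$ is nondecreasing in $T$, and hence finite.

The Gibbs variational inequality states that $\mathrm{KL}(\mu\|\mu_0)-\int\ln g\,d\mu\ge-\ln\int g\,d\mu_0$. Applying it with $\mu=q_{T\cup\{i\}}$, $\mu_0=q_T$ and $g=g_\theta(W_i)$ yields
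$$G(T\cup\{i\})-G(T)\ge-\mathbb E\ln\int g_\theta(W_i)\,q_T(d\theta)=-\rho\,\mathbb E\ln\int g_\theta(Z)\,q_T(d\theta).\tag{11}$$
Adding $\eta$ inside the last logarithm can only decrease the right side.

Sum Eqs. (10) and (11) along $T_d\subset\dots\subset T_0$, average over the random order, and use Eq. (9). With $\beta_k:=\mathbb ER_{\mathrm{Bin}(N-k,\rho)}-h$, this gives
$$\sum_{k=1}^dr_k\le\sum_{k=1}^d\beta_k+\frac{\mathbb EK_{|S|}}\rho\qquad(0\le d\le N).\tag{12}$$

**Step 3: Averaging over $d$.** Set $d=D$ in Eq. (12) and take expectations. The $k$th term on each side receives weight $\Pr(D\ge k)$, and these weights sum to $\alpha N$.

The ratio $\Pr(D=k+1)/\Pr(D=k)$ decreases in $k$. Hence $w(k):=\Pr(D\ge k)/\Pr(D=k)$ is nonincreasing. Two nonincreasing functions of one random variable have nonnegative covariance. Applying this fact conditionally on $D\ge1$,
$$\sum_{k\ge1}\Pr(D\ge k)\,r_k=\mathbb E\big[w(D)\,r_D\mathbf 1_{D\ge1}\big]\ge\alpha N\,\mathbb E[r_D|D\ge1].$$

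For the other side, differentiation in $\alpha$ verifies that
$$\Pr(D\ge k)=N\int_0^\alpha\Pr\big(\mathrm{Bin}(N-1,u)=k-1\big)\,du.$$
Thinning a $\mathrm{Bin}(N-1,1-u)$ variable at rate $\rho$ gives $\mathrm{Bin}(N-1,\rho(1-u))$. Hence $\sum_{k\ge1}\Pr(D\ge k)\beta_k=\alpha N(\mathbb ER_J-h)$. We conclude that
$$\mathbb E[r_D|D\ge1]\le\mathbb ER_J-h+\frac{\mathbb EK_{|S|}}{\rho\alpha N}.$$
Together with Eq. (8), this proves Eq. (4).

**Step 4: Finite ensembles.** Fix $(Z^N,Z)$. For $\theta\sim q_\delta$, the variable $(g_\theta(Z)+\eta)/(c+\eta)$ lies in $[1,B]$. If its mean is $\mu$, its variance is at most $(B-\mu)(\mu-1)\le(B-1)\mu$. The average $\hat\mu\ge1$ of $M$ independent copies therefore satisfies
$$\mathbb E\ln\frac\mu{\hat\mu}\le\mathbb E\frac\mu{\hat\mu}-1=\mathbb E\frac{(\hat\mu-\mu)^2}{\mu\hat\mu}\le\frac{B-1}M.\qquad∎$$

### A.5 Proofs of the corollaries

**Corollary 1.** Take $\eta=0$. The excess log loss equals $\mathrm{MER}^{\log}_N$ plus the left side of Eq. (5). The variable $J$ stochastically dominates $\mathrm{Bin}(N-1,(1-\delta)^2)$, and $\mathrm{MER}_n^{\log}$ is nonincreasing and at most $\ln(1/c)$. Hoeffding's inequality therefore gives
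$$\mathbb E\,\mathrm{MER}^{\log}_J\le\big((1-\delta)^{-2a}+o(1)\big)\mathrm{MER}^{\log}_N.$$
The gap term and the exponential term are $o(N^{-a})$. ∎

**Corollary 2.** Let $P$ and $P'$ be densities of Gaussian location mixtures with component variance $v^2$ and means in $[-b,b]$. Their fourth moments are bounded, and $|\ln P(y)|$ and $|\ln P'(y)|$ are at most $C(1+y^2)$. By Lemma 1,
$$|\mathrm{Var}\,P-\mathrm{Var}\,P'|\le C\,d_H(P,P'),\qquad\mathrm{KL}(P\|P')\le\int(P-P')\ln\frac P{P'}\le C\,d_H(P,P').$$
Since $H[P]-H[P']=\int(P'-P)\ln P'-\mathrm{KL}(P\|P')$, the entropies also differ by at most $C\,d_H(P,P')$.

The two EU measurements are the variance and the entropy of the predictive distribution, each minus a constant. Moreover, $d_H^2(\tilde p,p^{q_\delta})\le2\eta\Lambda\le2\varepsilon_N$. Eq. (5) and the triangle inequality for $d_H$ now give Eq. (6).

For the second claim, take $\eta=\delta=\gamma^{1/3}\le1/2$, so that $B\le2/\delta$. For $N>N_0/2$, the gap term in $\varepsilon_N$ is at most $8\gamma/\delta^2=8\delta$. The exponential term is at most $e^{-1/(4\delta)}\ln(2/\delta)\le C\delta$, and $\eta\Lambda\le C\delta$.

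Next, $N-J$ is stochastically dominated by $1+\mathrm{Bin}(N_0,2\delta)$. For each fixed $d$, telescoping gives
$$\sum_{N\le N_0}\big(\mathrm{MER}^{\log}_{(N-d)^+}-\mathrm{MER}^{\log}_N\big)\le d\,\mathrm{MER}^{\log}_0\le\frac{d\,b^2}{2v^2}.$$
The average of $\varepsilon_N$ over $N_0/2<N\le N_0$ is therefore at most $C\delta$. Jensen's inequality completes the proof. ∎

## Appendix B: Proof of Proposition 1

The posterior factorizes over blocks. Consider a block with $n$ observations and true index $k^*$. Its posterior is proportional to $w_kL_k$, where $L_k=\prod_{i=1}^n(1+y_iu_{ik}/2)$. Given $k^*$ and the labels, the vectors $(u_{ik})_{i\le n}$ with $k\ne k^*$ are independent and uniform on $\{\pm1\}^n$. Let $\hat k$ be the posterior mode. We use $1/a\le\zeta(1+a)\le1+1/a$.

**The gap.** Let $r$ be a mode of $\mathrm{Bin}(n,1/4)$. Let $k'$ be the first index other than $k^*$ whose feature disagrees with exactly $r$ labels. Each such index qualifies with probability $\mu=\binom nr2^{-n}\ge2^{-n}$, so $\mathbb Ek'\le1+1/\mu\le2/\mu$. Also,
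$$\mu L_{k'}=\Pr(\mathrm{Bin}(n,1/4)=r)\ge\frac1{n+1}.$$
By Jensen's inequality,
$$-\mathbb E\ln(w_{k'}L_{k'})\le\ln(1+1/a)+\ln(2(n+1))+a(n+1).$$

Let $\Sigma:=\sum_{k\ne k^*}w_kL_k$. Then $\Sigma\ge w_{k'}L_{k'}$ and $\mathbb E\ln\Sigma\le\ln\mathbb E\Sigma\le0$. The reciprocal of the posterior mass of $\hat k$ satisfies
$$\frac{\Sigma+w_{k^*}L_{k^*}}{w_{\hat k}L_{\hat k}}\le\frac\Sigma{w_{k'}L_{k'}}+1\le\frac{2\Sigma}{w_{k'}L_{k'}}.$$
The gap of the block is therefore at most $\ln(4(n+1)(1+1/a))+a(n+1)$. This bound is concave and increasing in $n$, and $\mathbb En\le\bar n$ at every total sample size up to $N$. Summing over blocks,
$$\max_{n\le N}K_n\le m\big(1+\ln(8(\bar n+1)^2/\epsilon)\big).\tag{13}$$

**The selected feature.** If a feature $k<k^*$ matches all labels, then $\hat k\ne k^*$. Thus, given $n$,
$$\Pr(\hat k=k^*)\le a\sum_{k\ge1}\frac{(1-2^{-n})^{k-1}}k\le a(1+n\ln2).$$
Averaging over $n$ gives $\Pr(\hat k=k^*)\le\epsilon$.

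**Part (a).** The gap bound is Eq. (13), and a point mass has $\mathrm{BER}=0$. The features are orthonormal, so
$$\mathrm{PER}=\tfrac12\Pr(\hat k\ne k^*),\qquad\mathrm{MER}_N=\tfrac14\Big(1-\mathbb E\sum_kp(k|Z^N)^2\Big).$$
The last expectation is at most $\mathbb E\max_kp(k|Z^N)=\Pr(\hat k=k^*)\le\epsilon$.

**Part (b).** Here $m\le101\,\delta tN$ and $\bar n\le1/(100\delta)$, so Eq. (13) gives the gap bound.

All predictors agree on block $0$. On every other block, exact Bayes has risk at most $\ln2$ at every sample size, since it is at least as good as a fair coin. When $\hat k\ne k^*$, the full-data mode has risk $\frac12\ln(16/3)$. Its expected risk is therefore at least $0.99\cdot\frac12\ln(16/3)>0.828$.

Deletion changes the data of a block with probability at most $\delta n$. Hence the bagged predictive mean differs from that of the full-data mode by at most $\delta n$. The log loss is $2$-Lipschitz in the mean on $[-1/2,1/2]$, so bagging lowers the expected risk by at most $2\delta\bar n\le0.02$.

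The bagged risk on these blocks thus exceeds $0.808>\ln2+0.1$. The blocks have total probability $t$, which proves the claim. ∎
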